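# On Decomposability of Multilinear Sets into Sets of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest number $w(G)$ such that the convex hull of the Multilinear set of a hypergraph $G$ can be obtained by separately convexifying parts with at most $w(G)$ nodes. Let $d(G)$ be the largest treedepth of a piece that remains when $G$ is split along complete separators. We prove that $w(G)\le 2^{d(G)(d(G)-1)/2}$ for every hypergraph. Our main result is a converse: $d(G)=O(w(G)^{15})$ for every *closed* hypergraph, that is, one in which all subsets of an edge with at least two elements are edges. Every graph is closed, so this determines when the Boolean quadric polytope decomposes into parts of bounded size. The first bound is tight up to a factor $2^{O(d(G))}$, and the converse fails without closedness. As a consequence, we characterize the hereditary classes of closed hypergraphs whose Multilinear polytopes have polynomially many facets, and show that every other such class has members with exponentially many. Finally, for each fixed $k$, we give a polynomial-time algorithm that either finds the finest decomposition of a closed hypergraph or reports that $w(G)>k$.

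*Key words:* Multilinear polytope; Boolean quadric polytope; Decomposition; Sparse facets; Treedepth; Polynomial-time algorithm

## 1 Introduction

Global solvers for nonconvex problems strengthen their relaxations with cutting planes for collections of multilinear terms. A collection with $k$ variables can be convexified by a linear program with $2^k$ columns, so in practice a large collection is broken into small parts that are treated one at a time [2]. In this paper we ask when this can be done without any loss.

A *hypergraph* $G=(V,E)$ consists of a finite set of nodes and a set of edges, which are subsets of $V$ with at least two elements. Its *Multilinear set* is
$$\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v,\ e\in E\Big\},$$
and its *Multilinear polytope* $\mathrm{MP}_G$ is the convex hull of $\mathcal S_G$. For a graph, this is the Boolean quadric polytope of Padberg [16].

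For $U\subseteq V$, the *section hypergraph* $G[U]$ has node set $U$ and the edges of $G$ contained in $U$. Let $G_j$, $j\in J$, be section hypergraphs with union $G$. Following Del Pia and Khajavirad [9], we say that $\mathcal S_G$ is *decomposable* into the sets $\mathcal S_{G_j}$ if the inequalities valid for the polytopes $\mathrm{MP}_{G_j}$ together describe $\mathrm{MP}_G$. The *decomposition width* $w(G)$ is the least $k$ for which there is such a decomposition with at most $k$ nodes in each $G_j$. Equivalently, $w(G)$ is the largest number of nodes involved in a facet-defining inequality.

A set $\sigma\subseteq V$ is *complete* if all its subsets with at least two elements are edges. In particular, the empty set and all singletons are complete. We say that $G$ is *closed* if every edge is complete. All graphs are closed, as are the completions of hypergraphs used in the complete edge relaxation [13].

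Let $\Gamma(G)$ be the graph on $V$ in which two nodes are adjacent if some edge of $G$ contains both. Paths, connectivity, treewidth and treedepth of $G$ refer to $\Gamma(G)$. We call $G$ an *atom* if $\Gamma(G)-\sigma$ is connected or empty for every complete set $\sigma$. The following facts are from [9].

**Theorem A** ([9, Theorem 2 and Section 4]). *If section hypergraphs $G_j$, $j\in J$, have union $G$, and any two of them intersect in the same complete hypergraph, then $\mathcal S_G$ is decomposable into the sets $\mathcal S_{G_j}$. Applying this repeatedly, one obtains in polynomial time a canonical decomposition of $G$ into atoms, the full-decomposition.*

We refer to the members of the full-decomposition as the *atoms of $G$*, and we let $d(G)$ be their largest treedepth. Recall that the treedepth of the empty graph is zero, that of a disconnected graph is the maximum over its components, and that of a connected graph $\Gamma$ is $1+\min_v \mathrm{td}(\Gamma-v)$. If a longest path has $\ell$ nodes, the treedepth lies between $\log_2(\ell+1)$ and $\ell$ [15].

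Decomposition along cliques goes back to Chvátal [6] for the stable set polytope and to Barahona [3] for the cut polytope. For Multilinear sets, Del Pia and Khajavirad [9] show that an atom may still decompose. If many parts share an intersection that misses $\kappa$ edges, it suffices to convexify them $2^\kappa$ at a time. They close by asking for an optimal decomposition that exploits such sparse intersections. Further sufficient conditions, suited to acyclic hypergraphs, appear in [10, 11].

Converse results have been of two other kinds. The first identifies the hypergraphs for which one specific relaxation is exact [16, 10, 13]. The second relates the size of extended formulations to treewidth [1, 12]. Treewidth does not control decomposability: a chordless cycle has treewidth two, and its odd-cycle inequalities involve all its nodes [16]. Nor does the size of the atoms: the graph $K_{2,n}$ is an atom, and it decomposes into cycles of length four [9]. To our knowledge, no characterization of bounded decomposition width was known, even for graphs.

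We prove that there is an absolute constant $c>0$ with
$$c\,d(G)^{1/15}\ \le\ w(G)\ \le\ 2^{\binom{d(G)}2}. \tag{1}$$
The upper bound holds for all hypergraphs, and the lower bound for all closed hypergraphs. Thus a class of closed hypergraphs decomposes into parts of bounded size if and only if the paths in its atoms have bounded length. The gap between a polynomial and an exponential in (1) is unavoidable. Complete hypergraphs have $w=d$, and there are graphs with $w=2^{d^2/2-O(d)}$.

In Section 2 we prove the upper bound. In Section 3 we construct facets of closed atoms, and in Section 4 we use them to prove the lower bound. In Section 5 we characterize the hereditary classes of closed hypergraphs that have a polynomial-size description in the original space. There we also answer the question of [9] for closed hypergraphs of bounded decomposition width.

## 2 Multilinear sets with atoms of bounded treedepth

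### 2.1 Valid inequalities as polynomials

For $e\subseteq V$ we write $x^e=\prod_{v\in e}x_v$. Let $L(G)$ be the space of functions on $\{0,1\}^V$ spanned by $1$, the $x_v$ for $v\in V$, and the $x^e$ for $e\in E$. The valid inequalities for $\mathrm{MP}_G$ correspond to the nonnegative members of $L(G)$. Since $\mathrm{MP}_G$ is full-dimensional, the facet-defining ones generate the extreme rays of this cone, and we call them the *facets of $G$*. Every nonnegative member of $L(G)$ is a sum of facets.

The *support* of a function is the set of nodes on which it depends, and a *root* is a point where it vanishes. The set $\mathcal S_G$ is decomposable into the $\mathcal S_{G_j}$ exactly when the support of every facet lies in some $V(G_j)$. A facet with support $U$ is also a facet of $G[U]$. Because $\mathrm{MP}_G$ is bounded, every edge lies in the support of some facet, so no edge has more than $w(G)$ nodes.

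Let $G$ be closed, and let $B_i$, $i\in I$, be disjoint nonempty connected sets of nodes. The *induced minor* $H$ with these *branch sets* has node set $I$. A set $\rho\subseteq I$ with $|\rho|\ge2$ is an edge of $H$ if some edge of $G$ meets $B_i$ for all $i\in\rho$. Then $H$ is closed, and section hypergraphs are a special case. For $y\in\{0,1\}^I$, let $\iota(y)\in\{0,1\}^V$ equal $y_i$ on $B_i$ and $0$ elsewhere. The next lemma is a standard lifting argument (cf. [8, 13]).

**Lemma 1.** *Let $H$ be an induced minor of a closed hypergraph $G$. The map $h\mapsto h\circ\iota$ sends $L(G)$ onto $L(H)$. For every facet $f$ of $H$ there is a facet of $G$ whose support meets $B_i$ for each $i$ in the support of $f$. In particular, $w(H)\le w(G)$.*

*Proof.* Each monomial of $L(G)$ is sent to zero or to a monomial of $L(H)$. Each monomial of $L(H)$ arises in this way, because $G$ is closed.

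Let $\pi\in L(G)$ be the sum of $x_v$ over the nodes in no branch set, plus the sum of $(x_u-x_v)^2$ over the adjacent pairs in a common branch set. The roots of $\pi$ are exactly the points $\iota(y)$. Choose $h\in L(G)$ with $h\circ\iota=f$. For large $M$, the function $h+M\pi$ is nonnegative, so it is a sum of facets $h_j$. The functions $h_j\circ\iota$ are nonnegative and sum to $f$. Hence one of them is a positive multiple of $f$, and the corresponding $h_j$ is the required facet. □

### 2.2 A sufficient condition for decomposability into small sets

For $S\subseteq V$, let $\kappa(S)$ be the number of subsets of $S$ with at least two elements that are not edges. We first replace the number $2^\kappa$ in [9, Theorem 4] by $\kappa+1$. For bipartite Bell scenarios, which include the complete bipartite graphs, a bound of this kind is proved by Zambrini Cruzeiro and Gisin [17].

**Theorem 1.** *Let $U$ be the support of a facet of a hypergraph $G$, and let $S\subseteq U$. Then $\Gamma(G[U])-S$ has at most $\kappa(S)+1$ components. In particular, $G[U]$ is an atom.*

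*Proof.* We may assume that $U=V$. Let $C_j$, $j\in J$, be the components, let $G_j=G[C_j\cup S]$, and let $G'_j$ be obtained from $G_j$ by adding the $\kappa=\kappa(S)$ missing edges. For $z\in\mathbb R^{V\cup E}$ define the convex sets
$$K_j=\{y\in\mathbb R^\kappa : (z|_{G_j},y)\in \mathrm{MP}_{G'_j}\}.$$
Let $I\subseteq J$ be nonempty. By Theorem A, the restriction of $z$ to $G_I=\bigcup_{j\in I}G_j$ lies in $\mathrm{MP}_{G_I}$ if and only if $\bigcap_{j\in I}K_j\ne\emptyset$.

Suppose that $|J|>\kappa+1$. By Helly's theorem, $\mathcal S_G$ is decomposable into the sets $\mathcal S_{G_I}$ with $|I|=\kappa+1$. None of these $G_I$ contains $U$, a contradiction. □

**Theorem 2.** *Every hypergraph $G$ with $d(G)=d$ satisfies*
$$w(G)\le\sum_{j=0}^{d-1}\prod_{i=1}^{j}(2^i-i)\le 2^{\binom d2}.$$

*Proof.* Let $U$ be the support of a facet. It lies in an atom of $G$, so the connected graph $\Gamma(G[U])$ has treedepth at most $d$. The recursive definition of treedepth gives a rooted tree on $U$ with at most $d$ levels and the following property. If $v$ is on level $i$, and $S$ consists of $v$ and its ancestors, then the subtrees of the children of $v$ are components of $\Gamma(G[U])-S$.

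By Theorem 1, the node $v$ has at most $\kappa(S)+1\le 2^i-i$ children. Summing over the levels gives the first inequality. The second follows by induction, since for $d\ge2$ the last summand is at most $2^{\binom d2-1}$. □

The following example shows that Theorem 2 is nearly tight, already for graphs.

**Example 1.** We build a rooted tree with $d\ge 2$ levels. Each node $b$ other than the top node $r$ is labelled by an assignment to its proper ancestors. Let $D_b(x)$ be the Hamming distance of $x$ from this assignment, which is an affine function, and let $\delta_b$ be the indicator of $D_b=0$. Set
$$u_r=x_r,\qquad u_b=\delta_b+x_b(D_b-1)\ge0 .$$
A node $b$ above the last level gets one child $b'$ for each assignment $q$ to $b$ and its ancestors with $u_b(q)>0$. This child has label $q$ and weight $c_{b'}=c_bu_b(q)$, where $c_r=1$. Thus $r$ has one child, and a non-leaf node with $i\ge1$ proper ancestors has $2^i-i$ children.

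Let $G$ be the graph that joins every node to all its ancestors, so that $d(G)\le d$. Since $c_bu_b=\sum_{b'}c_{b'}\delta_{b'}$, where $b'$ ranges over the children of $b$, we have
$$f:=x_r+\sum_{b\ne r}c_bx_b(D_b-1)=\sum_{b\text{ leaf}}c_bu_b\ \ge 0 .$$

We claim that $f$ is a facet. Let $g\in L(G)$ vanish on the roots of $f$, and write $g=g_0(x_r)+\sum_{b\neq r} x_b\beta_b$, with $\beta_b$ affine in the proper ancestors of $b$. Let $g_b$ be the sum of the terms of $b$ and its descendants. In a root of $f$, the non-leaf variables are arbitrary and each leaf variable is constrained only by its ancestors. Hence, on roots, $g_b$ depends only on the proper ancestors of $b$.

We show from the leaves upward that, for some $\lambda_b$, we have $\beta_b=\lambda_bc_b(D_b-1)$, and $g_b=-\lambda_bc_b\delta_b$ on roots. Where $D_b=1$, both values of $x_b$ occur in roots and the indicators $\delta_{b'}$ of all children vanish. So $\beta_b$ vanishes on the hyperplane $D_b=1$, which gives the first formula. For a leaf, the second formula follows from $u_b=0$. For a non-leaf, on roots,
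$$g_b+\lambda_bc_b\delta_b=\sum_{b'}(\lambda_b-\lambda_{b'})c_{b'}\delta_{b'}.$$
The left side does not depend on $x_b$. For each assignment to the proper ancestors of $b$, the right side vanishes for at least one value of $x_b$. Hence both sides are zero, and $\lambda_{b'}=\lambda_b$.

All the $\lambda_b$ therefore equal one number $\lambda$. It follows that $g_0=\lambda x_r$ and $g=\lambda f$, which proves the claim. Counting leaves, $w(G)\ge\prod_{i=1}^{d-2}(2^i-i)=2^{\binom d2-O(d)}$. ◇

## 3 Facets of closed atoms

In this section all hypergraphs are closed. Our aim is to show that any two nodes of an atom lie in the support of one facet. We write $G-W$ for $G[V\setminus W]$, and $Z+u$ and $Z-u$ for adding and removing one element.

For a function $\psi$ of $x_Z$, let $[\psi]_Z$ be the coefficient of $x^Z$ in its multilinear expansion. For $p\in\{0,1\}^Z$, let $\delta_p$ be the indicator of $x_Z=p$. Set $D_W=\sum_{w\in W}(1-x_w)$. *Switching* a node $v$ means replacing $x_v$ by $1-x_v$. It preserves $L(G)$, because $G$ is closed, and it changes $[\psi]_Z$ at most in sign.

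Let $Z,Z'\subseteq V$. A *connector* for $(G,Z,Z')$ is a nonnegative function
$$f=\pm\delta_p(x_Z)\pm\delta_{p'}(x_{Z'})+g,\qquad g\in L(G),$$
with the following two properties.

* **(C1)** Every assignment to $Z$, and every assignment to $Z'$, extends to a root of $f$.
* **(C2)** If $\psi(x_Z)+\psi'(x_{Z'})+h$ vanishes on the roots of $f$, where $h\in L(G)$, then $[\psi]_Z=0$ if and only if $[\psi']_{Z'}=0$.

Informally, a connector carries the missing monomial $x^Z$ across $G$ to the missing monomial $x^{Z'}$.

A set $Z$ is *almost complete* if it is not complete but $Z-v$ is complete for some $v\in Z$. In that case $\delta_p+\delta_q\in L(G)$ whenever $p$ and $q$ differ only at $v$. Using this and switching, we may prescribe both the sign and the pattern of the $Z$-term of a connector whenever $Z$ is almost complete.

**Lemma 2.** *Let $G=G_1\cup G_2$, where $G_1,G_2$ are section hypergraphs with common node set $Y$. For $i=1,2$, let $f_i\ge0$ and $\alpha_i$ be functions of the nodes of $G_i$, and suppose that every assignment to $Y$ extends to a root of $f_i$.*

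*(i) If $\alpha_1+\alpha_2$ vanishes on the roots of $f_1+f_2$, then there is a unique $\theta(x_Y)$ with $\alpha_1=\theta$ on the roots of $f_1$ and $\alpha_2=-\theta$ on the roots of $f_2$.*

*(ii) If $f_1$ and $f_2$ are connectors for $(G_1,Z,Y)$ and $(G_2,Y,Z')$ whose $Y$-terms cancel, then $f_1+f_2$ is a connector for $(G,Z,Z')$.*

*Proof.* The roots of $f_1+f_2$ are the pairs of roots that agree on $Y$. This gives (i), and also (C1) in (ii). For (C2), write $h=h_1+h_2$ with $h_i\in L(G_i)$, and apply (i) to $\psi+h_1$ and $\psi'+h_2$. Then $[\psi]_Z$, $[\theta]_Y$ and $[\psi']_{Z'}$ are all zero or all nonzero. □

**Lemma 3.** *Let $V=Z\cup Z'$, where neither $Z$ nor $Z'$ is complete and $T=Z\cap Z'$ is complete. Suppose that $W=Z\setminus Z'$ and $U=Z'\setminus Z$ are nonempty, and that every node of $W$ is adjacent to every node of $U$. Then*
$$x^T(x^W+x^U-1)+D_WD_U$$
*is a connector, with terms $+x^Z$ and $+x^{Z'}$. If $W$ and $U$ are also complete, then*
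$$(1-x^T)(x^W+x^U-1)+D_WD_U$$
*is a connector, with terms $-x^Z$ and $-x^{Z'}$.*

*Proof.* Both functions have the stated form and are nonnegative. Both vanish on the set $R=\{x: x^W+x^U=1\}$, which gives (C1). On $R$, every monomial satisfies
$$x^e=x^{e\cap Z}+x^{e\cap Z'}-x^{e\cap T}.$$
If $e$ is complete, the three sets on the right are proper subsets of $Z$ or $Z'$. So in (C2) we may absorb $h$ into $\psi$ and $\psi'$ without changing $[\psi]_Z$ or $[\psi']_{Z'}$.

Now $\psi+\psi'=0$ on $R$. Taking $x_U=\mathbf 1$ shows that $\psi=\alpha+\beta x^W$, where $\alpha,\beta$ are functions of $x_T$. Similarly $\psi'=\alpha'+\beta'x^U$. The equations $\alpha+\beta+\alpha'=0=\alpha+\alpha'+\beta'$ give $\beta=\beta'$, and hence $[\psi]_Z=[\psi']_{Z'}$. □

A *$Z$–$Z'$ path* is a path that meets $Z$ exactly in its first node and $Z'$ exactly in its last node. A node of $Z\cap Z'$ is such a path. A *separator* is a set of nodes that meets all $Z$–$Z'$ paths. We call $(G,Z,Z')$ *admissible* if

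* **(A1)** $Z$ and $Z'$ are almost complete;
* **(A2)** every node of $Z\cup Z'$ lies on a $Z$–$Z'$ path;
* **(A3)** no complete set is a separator.

By (A2), both $Z$ and $Z'$ are inclusionwise minimal separators.

**Lemma 4.** *Every admissible triple has a connector.*

*Proof.* If $Z=Z'$, take $f=\delta_p-\delta_p=0$. Property (C2) holds because $Z$ is not an edge. Otherwise we use induction on $|V|$. Each of the first four steps either produces a connector or yields an assumption that we keep from then on.

*Step 1: intermediate separators.* Suppose that $Y\ne Z,Z'$ is an almost complete minimal separator. Let $A$ be the set of nodes reachable from $Z\setminus Y$ in $G-Y$, and set $G_1=G[A\cup Y]$ and $G_2=G-A$. By minimality, $Y$ contains neither $Z$ nor $Z'$, so both hypergraphs are smaller than $G$.

Every $Z$–$Z'$ path begins with a $Z$–$Y$ path in $G_1$ and ends with a $Y$–$Z'$ path in $G_2$. Each node of $Y$ is the only node of $Y$ on some $Z$–$Z'$ path. Hence $(G_1,Z,Y)$ and $(G_2,Y,Z')$ are admissible. We choose connectors whose $Y$-terms cancel and apply Lemma 2.

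We may thus assume that there is no such $Y$. If $\sigma$ is complete and $\sigma+u$ is a separator, then by (A3) any minimal separator inside it contains $u$ and is almost complete. Therefore:

(∗) *if $\sigma$ is complete and $\sigma+u$ is a separator, then $u\in Z\subseteq\sigma+u$ or $u\in Z'\subseteq\sigma+u$.*

*Step 2: deletion.* Call the nodes outside $Z\cup Z'$ *inner*. A *gate* for $z\in Z\cup Z'$ is a node other than $z$ that lies on every $Z$–$Z'$ path containing $z$.

Suppose that an inner node $u$ is not a gate. Then $(G-u,Z,Z')$ satisfies (A2), and it satisfies (A3) by (∗). A connector for it is also a connector for $(G,Z,Z')$, as (C2) follows by setting $x_u=0$. So we may assume that every inner node is a gate.

*Step 3: gates.* Suppose that some node of $Z$ has a gate. Among all gates for nodes of $Z$, choose $u$ at maximum distance from $Z'\setminus Z$ in $G-Z$. Let $W\subseteq Z\setminus Z'$ be the set of nodes for which $u$ is a gate. We claim that $u$ is the only neighbor outside $Z$ of each $w\in W$.

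Suppose that $s$ is another one. Every path from $s$ to $Z'$ in $G-Z$ contains $u$. So $s$ is inner, hence a gate, and it is farther from $Z'\setminus Z$ than $u$. Thus $s$ is a gate for some $z'\in Z'$ and is not a gate for $w$. Take a $Z$–$Z'$ path $Q$ that ends at $z'$. It contains $s$, and later $u$. Take also a $Z$–$Z'$ path from $w$ that avoids $s$. Following it up to $u$ and continuing along $Q$, we obtain a walk that contains a $Z$–$Z'$ path ending at $z'$ and avoiding $s$. This contradiction proves the claim.

Set $T=Z\setminus W$ and $Y=T+u$, and choose $v\in Z$ with $Z-v$ complete. If $v\in W$, let $G'=G-W$. If $v\in T$, let $G'$ be obtained from $G-W$ by adding the edges that make $Y-v$ complete.

The triple $(G',Y,Z')$ is admissible, for the following reasons. Every $Z$–$Z'$ path ends with a $Y$–$Z'$ path in $G-W$, and every node of $T$ starts a $Z$–$Z'$ path that avoids $u$. This gives (A2) and (A3) in $G-W$. The added edges create no new $Y$–$Z'$ paths, and they are proper subsets of the minimal separator $Y$. Finally, $Y-u$ or $Y-v$ is complete in $G'$, while the separators $Y$ and $Z'$ are not.

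Let $f'=x^Y\pm\delta_{p'}(x_{Z'})+g'$ be a connector for $(G',Y,Z')$. If $v\in W$, set
$$f=f'+x^T(x^W-x_u)+x_uD_W .$$
If $v\in T$, write $g'=g''+\theta(x_{T-v},x_u)$ with $g''\in L(G-W)$, and set
$$f=x^Z\pm\delta_{p'}(x_{Z'})+g''+\theta(x_{T-v},x^W)+M\,(x^W-x_u+2x_uD_W).$$
In this case $\theta(x_{T-v},x^W)$ and $x^W$ lie in $L(G)$, because they depend only on the complete set $Z-v$. The last bracket is zero if $x_u=x^W$ and is at least one otherwise. We take $M$ large.

In both cases $f$ is nonnegative, has the required form, and vanishes on
$$R=\{x:\ x_u=x^W,\ \ x_{V\setminus W}\text{ is a root of }f'\}.$$
Property (C1) follows from (C1) for $f'$.

For (C2), first move into $\psi$ the monomials of $h$ that lie inside $Z$. This does not change $[\psi]_Z$. By the claim, every remaining monomial $x^e$ that meets $W$ contains $u$, so it equals $x^{e\setminus W}$ on $R$. Hence $h$ agrees on $R$ with some $h_0\in L(G-W)$.

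For $q\in\{0,1\}^W\setminus\{\mathbf 1\}$, let $\psi_q(x_T,x_u)$ equal $\psi(x_T,\mathbf 1)$ if $x_u=1$, and $\psi(x_T,q)$ if $x_u=0$. Then $\psi_q+\psi'+h_0$ vanishes on the roots of $f'$. By (C1) for $f'$, the function $\psi_q$ does not depend on $q$. Thus $\psi=\psi_q(x_T,x^W)$ and $[\psi]_Z=[\psi_q]_Y$. Now (C2) follows from (C2) for $f'$.

By symmetry, we may assume that there are no gates at all. Then $V=Z\cup Z'$. From now on we write $T=Z\cap Z'$, $W=Z\setminus Z'$ and $U=Z'\setminus Z$. Each node of $W$ has at least two neighbors in $U$, and each node of $U$ has at least two neighbors in $W$.

*Step 4: contraction.* Let $w\in W$ and $u\in U$ be adjacent, and suppose that neither $Z-w+u$ nor $Z'-u+w$ is complete. Let $H$ be the induced minor obtained by contracting $\{w,u\}$, and consider the images of $Z$ and $Z'$. The degree condition gives (A2). A complete separator in $H$ would give a complete set $\sigma$ of $G$ that meets $\{w,u\}$ and for which $\sigma\cup\{w,u\}$ is a separator. By (∗), $\sigma$ would contain $Z-w+u$ or $Z'-u+w$. So (A3) holds, and (A1) follows.

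Take a connector in $H$. Read its two end terms as functions of $x_Z$ and $x_{Z'}$, lift its third term to $L(G)$ by Lemma 1, and add $M(x_w-x_u)^2$ with $M$ large. The result is a connector in $G$, since (C1) and (C2) follow by restriction to $x_w=x_u$.

We may therefore assume that $Z-w+u$ or $Z'-u+w$ is complete for every adjacent pair $w\in W$, $u\in U$. In particular, $T$ is complete.

*Step 5: the remaining case.* Let $W_0$ be the set of nodes of $W$ adjacent to all of $U$, and let $W_1=W\setminus W_0$. Define $U_0$ and $U_1$ similarly. If $W_1=\emptyset$, Lemma 3 applies. Otherwise both $W_1$ and $U_1$ are nonempty.

If $Z-w+u$ is complete then $u\in U_0$, and if $Z'-u+w$ is complete then $w\in W_0$. So no node of $W_1$ is adjacent to a node of $U_1$. For $w\in W_1$ and a neighbor $u\in U$, the set $Z-w+u$ must be complete. Hence $U_0\ne\emptyset$ and $T\cup W_0$ is complete. Symmetrically, $W_0\neq\emptyset$ and $T\cup U_0$ is complete.

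Now take $w\in W_0$ and $u\in U_0$. By symmetry we may assume that $Z-w+u$ is complete, so that $W_1$ is complete. The set $Y=T\cup W_0\cup U_0$ is a separator, so it is not complete. Lemma 3 gives a connector for $(G[Z\cup Y],Z,Y)$ with term $-x^Y$, because $T\cup W_0$, $W_1$ and $U_0$ are complete. It also gives a connector for $(G[Y\cup Z'],Y,Z')$ with term $+x^Y$. Lemma 2 completes the proof. □

We also need a version in which one end is a single node.

**Lemma 5.** *Let $Z$ be almost complete and let $a\in V\setminus Z$. Suppose that every node of $Z$ lies on a $Z$–$\{a\}$ path, and that no complete set avoiding $a$ meets all such paths. Then there is a nonnegative function $f=\pm\delta_p(x_Z)+g$, with $g\in L(G)$ and any prescribed sign and pattern, that has the following properties.*

*(i) Every assignment to $Z$ extends to a root of $f$.*

*(ii) If $\psi(x_Z)+h$ vanishes on the roots of $f$, where $h\in L(G)$ does not depend on $x_a$, then $[\psi]_Z=0$.*

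*Proof.* As before, the sign and the pattern can be changed freely. We use induction on $|V|$ and follow Steps 1–3 above with $Z'=\{a\}$. We omit the $Z'$-terms, and we consider only separators that avoid $a$ and gates different from $a$.

In Step 1, Lemma 4 gives a connector for $(G_1,Z,Y)$, and induction applies to $(G_2,Y,a)$. If $h$ does not depend on $x_a$, the function $\theta$ of Lemma 2 has $[\theta]_Y=0$, and so $[\psi]_Z=0$.

Step 2 is unchanged. After it, every inner node is a gate for a node of $Z$. In Step 3, the claim is then immediate from the choice of $u$, and the construction is unchanged. Note that $h_0$ does not depend on $x_a$ if $h$ does not.

We are left with the case where there are no inner nodes. Then $V=Z+a$, and $a$ is adjacent to every node of $Z$. Take $f=x^Z+x_a(D_Z-1)$. It is nonnegative and vanishes when $x_a=x^Z$, which gives (i). In (ii), the function $\psi+h$ is therefore identically zero. Since $Z$ is not an edge, $[\psi]_Z=0$. □

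**Proposition 1.** *Any two nodes $a,t$ of a closed atom lie in the support of a common facet.*

*Proof.* If $a$ and $t$ are adjacent, then $\{a,t\}$ is an edge, and we are done. Otherwise, pass to a minimal section hypergraph $G$ that contains $a$ and $t$ and in which no complete set avoiding them separates them. By Lemma 1, it suffices to find the facet in $G$.

There is a third node $u$, and by minimality a complete set $\sigma$ separates $a$ from $t$ in $G-u$. So $\sigma+u$ contains a minimal set $Y$ that separates $a$ from $t$ in $G$, and $Y$ is almost complete. Let $A$ be the component of $G-Y$ containing $a$, and set $G_1=G[A\cup Y]$ and $G_2=G-A$. As in Step 1, the hypotheses of Lemma 5 hold for $(G_1,Y,a)$ and for $(G_2,Y,t)$. We obtain $f_1=\delta_p(x_Y)+g_1$ and $f_2=-\delta_p(x_Y)+g_2$. Then $F=f_1+f_2$ is a nonnegative member of $L(G)$.

Let $h\in L(G)$ vanish on the roots of $F$. Write $h=h_1+h_2$, where $h_1$ collects the monomials inside $V(G_1)$, and let $\theta_h$ be the function given by Lemma 2. The number $[\theta_h]_Y$ depends linearly on $h$. It is nonzero for $h=F$, because $\theta_F+\delta_p\in L(G[Y])$.

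Write $F$ as a sum of facets. They all vanish on the roots of $F$, so one of them, say $h$, has $[\theta_h]_Y\ne0$. By Lemma 5, $h_1$ depends on $x_a$ and $h_2$ depends on $x_t$. Hence $h$ depends on both. □

## 4 A necessary condition for decomposability into small sets

In this section we prove the lower bound in (1). Throughout, $k\ge2$ is an integer. We begin with two structures that force large facets. The first rests on a standard pseudo-moment argument. The second is a relative of the bicycle wheel inequalities [4], designed to remain effective when arbitrary further edges are present on the path.

**Lemma 6.** *If a closed hypergraph $H$ with $w(H)\le k$ has $n$ nodes, all pairwise adjacent, then $n\le\binom k2+1$.*

*Proof.* Let $s_v=1-2x_v$. With $x$ uniform on $\{0,1\}^n$, define
$$\Lambda(g)=\mathbb E\Big[g\cdot\Big(1-\tbinom k2^{-1}\sum_{\{u,v\}}s_us_v\Big)\Big].$$
If $g\ge0$ depends on at most $k$ nodes, only the pairs inside its support contribute, so $\Lambda(g)\ge0$. Thus $\Lambda$ is nonnegative on all facets, and hence on $(\sum_v s_v)^2\in L(H)$. Its value there is $n\big(1-(n-1)/\binom k2\big)$. □

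**Lemma 7.** *Let $H$ be a closed hypergraph whose nodes are partitioned into a complete set $\tau$ with $|\tau|\ge2$ and a path $1,\dots,n$, which need not be chordless. Suppose that, for every $i$, the set $\tau+i$ is not complete, while $\tau-v+i$ is complete for all $v\in\tau$. Then $w(H)\ge n$.*

*Proof.* Let $p_0,\dots,p_n\in\{0,1\}^\tau$ alternate between the all-ones vector and a fixed vector with exactly two zeros. Then $[\delta_{p_i}]_\tau=1$ for all $i$. With $x_0=1$ and $x_{n+1}=0$, define
$$F=\sum_{i=0}^n\Big(\delta_{p_i}(x_\tau)\,(x_i-x_{i+1})+(1-x_i)\,x_{i+1}\Big).$$
Each summand is nonnegative. The first products add up to $\delta_{p_0}+\sum_{i=1}^n x_i(\delta_{p_i}-\delta_{p_{i-1}})$, and the differences here contain no monomial $x^\tau$. So $F\in L(H)$.

Let $y^i$ be the assignment to the path in which exactly $1,\dots,i$ have value one. Then $F(\cdot,y^i)=\delta_{p_i}$. Write $F$ as a sum of facets. Each of them, say $g$, satisfies $g(\cdot,y^i)=c_i\delta_{p_i}$ for some $c_i\ge0$. No edge properly contains $\tau$, so every $c_i$ equals the coefficient of $x^\tau$ in $g$. This coefficient is positive for some $g$. For that facet,
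$$g(p_i,y^i)>0=g(p_i,y^{i-1}),\qquad i=1,\dots,n,$$
so $g$ depends on every $x_i$. □

We will make use of four published results. All the constants in them are absolute.

* **(R1)** Every graph of treewidth at least $\ell^9\,\mathrm{polylog}\,\ell$ has the $\ell\times\ell$ grid as a minor [5].
* **(R2)** Every extended formulation of the Boolean quadric polytope of the $\ell\times\ell$ grid has $2^{\Omega(\ell)}$ inequalities [1, Theorem 3].
* **(R3)** There is a constant $C$ such that, for positive integers $a,b$, every graph of treedepth at least $Cab$ has treewidth at least $a$, or contains as a subgraph a tree of maximum degree at most three and treedepth at least $b$ [7].
* **(R4)** Every family of more than $s!\,(m-1)^s$ distinct sets of size at most $s$ contains $m$ sets whose pairwise intersections all equal one set, the *core* [14].

**Proposition 2.** *A closed hypergraph $G$ with $w(G)\le k$ has treewidth at most $k^9\,\mathrm{polylog}\,k$.*

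*Proof.* Suppose that $\Gamma(G)$ has an $\ell\times\ell$ grid minor with $\ell^2\ge k$. Its branch sets define an induced minor $H$ with $\ell^2$ nodes that contains all the edges of the grid. By Lemma 1, $w(H)\le k$.

So $\mathrm{MP}_H$ is described by at most $\ell^{2k}$ polytopes, each with $2^k$ vertices. Using convex multipliers, we get an extended formulation with at most $(2\ell^2)^k$ inequalities. The Boolean quadric polytope of the grid is a projection of $\mathrm{MP}_H$, so (R2) gives $\ell=O(k\log k)$. The statement follows from (R1). □

The next proposition is the heart of the lower bound. If all facets are small, Proposition 1 ties every node of a large tree to a fixed pair of nodes by a small atom. We show that many of these atoms then create the structure of Lemma 7.

**Proposition 3.** *Let $G$ be a closed atom with $w(G)\le k$. Every tree in $\Gamma(G)$ of maximum degree at most three has at most $2^{O(k^5\log k)}$ nodes.*

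*Proof.* By Lemma 6, we may assume that $G$ has two nonadjacent nodes $a_1,a_2$. Set
$$N=(k+1)\Big(\tbinom k2+2\Big),\qquad M=(24k)^N,\qquad m=2k+2^{2k}(2k+3)M^{k+1}.$$
Suppose that $P$ is a tree of maximum degree at most three with more than $2+2k\,(2k)!\,m^{2k}$ nodes. This number is $2^{O(k^5\log k)}$. We derive a contradiction.

*Finding a common neighborhood.* For each node $p\ne a_1,a_2$ of $P$ and $i=1,2$, Proposition 1 gives a facet whose support $U_{p,i}$ contains $p$ and $a_i$. By Theorem 1, $G[U_{p,i}]$ is an atom. The set $U_p=U_{p,1}\cup U_{p,2}$ has at most $2k$ nodes and contains $p$, so each set arises from at most $2k$ nodes $p$.

By (R4), there are $m$ nodes $p$ such that the sets $U_p$ have a common core $T$. This core contains $a_1$ and $a_2$. Discard the at most $2k$ chosen nodes that lie in $T$. For each remaining $p$, let $Q_p$ be the component of $G[U_p\setminus T]$ containing $p$, and let $\tau_p$ be the set of its neighbors in $T$. The sets $Q_p$ are pairwise disjoint.

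No set $\tau_p$ is complete. Indeed, a complete $\tau_p$ would miss some $a_i$, and $\tau_p\cap U_{p,i}$ would separate $p$ from $a_i$ in the atom $G[U_{p,i}]$.

There are at most $2^{2k}$ possible sets $\tau_p$. Keep only the nodes $p$ with the most frequent one, and let $\tau^*$ be a minimal non-complete subset of it. As edges have at most $k$ nodes, $|\tau^*|\le k+1$. So $P-\tau^*$ has at most $2k+3$ components, and one of them, $P'$, contains at least $M^{k+1}$ of the nodes $p$. Keep only these.

Take the union of $P'$ and spanning trees of the sets $Q_p$, and contract each $Q_p$ to one *marked* node. The result is connected and has maximum degree at most $6k$. Let $P^*$ be a spanning tree of it. Each subtree $X$ of $P^*$ represents a connected set $V(X)$ of nodes of $G$, disjoint from $\tau^*$.

We say that $X$ *sees* $\rho\subseteq\tau^*$ if $\rho+u$ is complete for some $u\in V(X)$. A subtree with a marked node sees all subsets of $\tau^*$ with at most one element. No subtree sees $\tau^*$.

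*Claim.* *A subtree $X$ with $\mu\ge M$ marked nodes contains disjoint subtrees $X_1,\dots,X_N$, each with at least $\mu/M$ marked nodes, such that an edge of $X$ joins $X_j$ to $X_{j+1}$ for all $j<N$.*

*Proof of claim.* Root $X$ and walk downward, always to a child whose subtree has the most marked nodes. Stop at the first node whose subtree has at most $\mu/2$ of them. This subtree has at least $(\mu/2-1)/(6k)\ge\mu/(24k)$ marked nodes. Let $X_1$ be the rest of $X$, which contains the root and at least $\mu/2$ marked nodes. Repeat inside the subtree, rooted at its top node. The claim follows after $N$ rounds.

*Finding a large facet.* Choose a minimal $\tau\subseteq\tau^*$ such that some subtree $X$ with at least $M^{|\tau|}$ marked nodes does not see $\tau$. Such a set exists, since $\tau^*$ and $P^*$ qualify, and it has $|\tau|\ge2$. Apply the claim to $X$. No $X_j$ sees $\tau$. By minimality, every $X_j$ sees $\tau-v$ for every $v\in\tau$.

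Group the sets $V(X_j)$ into $\binom k2+2$ blocks of $k+1$ consecutive sets. The union of each block is connected. By Lemmas 1 and 6, there are two blocks with no adjacency between them in $G$. Let $B_1,\dots,B_{k+1}$ be the sets of the first block, in order, and let $B$ be the union of the second.

Fix $v\in\tau$. The set $B+v$ is connected, because the subtrees of the second block see $\{v\}$. Let $H$ be the induced minor with branch sets $B_1,\dots,B_{k+1}$, the set $B+v$, which we name $v$, and the singletons of $\tau-v$. In $H$:

* the nodes $1,\dots,k+1$ form a path;
* the set $\tau$ is complete, because the subtrees of the second block see $\tau-v$;
* the set $\tau-v'+i$ is complete for all $v'\in\tau$ and all $i$;
* the set $\tau+i$ is never complete, because no edge of $G$ meets both $B_i$ and $B$, and no $X_j$ sees $\tau$.

Lemma 7 gives $w(H)\ge k+1$, which contradicts Lemma 1. □

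We can now prove the converse of Theorem 2.

**Theorem 3.** *There is an absolute constant $C$ such that every closed hypergraph $G$ satisfies $d(G)\le C\,w(G)^{15}$.*

*Proof.* Let $k=\max\{2,w(G)\}$, and let $H$ be an atom of $G$. By Lemma 1, $w(H)\le k$. By Proposition 2, the treewidth of $H$ is at most $k^9\,\mathrm{polylog}\,k$.

A tree with $n$ nodes has treedepth at most $1+\log_2n$. So, by Proposition 3, every tree in $\Gamma(H)$ of maximum degree at most three has treedepth $O(k^5\log k)$. By (R3), the treedepth of $H$ is at most $k^{14}\,\mathrm{polylog}\,k=O(k^{15})$. □

The next example shows that closedness cannot be dropped from Theorem 3.

**Example 2.** Let $G$ have nodes $a_i,b_i$ for $i=1,\dots,n$, and edges $\{a_i,b_i,a_{i+1},b_{i+1}\}$ for $i<n$. Its complete sets have at most one node, so $G$ is an atom. It has a path with $2n$ nodes, so $d(G)\ge\log_2(2n)$.

On the other hand, $G$ is $\gamma$-acyclic. By [10], $\mathrm{MP}_G$ is then described by the standard linearization and the flower inequalities, each of which involves at most one edge and some edges meeting it. Hence $w(G)\le8$. ◇

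## 5 Compact descriptions and a polynomial-time algorithm for decomposition

A class of hypergraphs is *hereditary* if it contains all section hypergraphs of its members. The following theorem applies in particular to the Boolean quadric polytopes of any class of graphs closed under induced subgraphs.

**Theorem 4.** *For a hereditary class $\mathcal G$ of closed hypergraphs, the following are equivalent.*

*(i) The paths in the atoms of the members of $\mathcal G$ have bounded length.*

*(ii) The decomposition width is bounded on $\mathcal G$.*

*(iii) Up to scaling and renaming of nodes, the members of $\mathcal G$ have only finitely many facets.*

*(iv) The number of facets of $\mathrm{MP}_G$, for $G\in\mathcal G$, is bounded by a polynomial in $|V(G)|$.*

*If these conditions fail, then there is $\varepsilon>0$ such that, for infinitely many $n$, some member of $\mathcal G$ with $n$ nodes has at least $2^{\varepsilon n}$ facets.*

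*Proof.* Condition (i) holds exactly when $d$ is bounded on $\mathcal G$. So (i) and (ii) are equivalent by Theorems 2 and 3. If $w\le k$ on $\mathcal G$, every facet is a facet of one of the finitely many hypergraphs with at most $k$ nodes, which gives (iii). Clearly (iii) implies (iv). It remains to prove the last statement when (ii) fails.

If the edges in $\mathcal G$ have unbounded size, then $\mathcal G$ contains the complete hypergraph on $n$ nodes for every $n$. Its polytope is a simplex with $2^n$ facets.

Otherwise, all edges have at most $r$ nodes, for some $r$. Take a facet $f$ whose support $U$ has an arbitrarily large size $n$. It is a facet of $G[U]\in\mathcal G$. Expand $f$ in the basis $\chi_e=\prod_{v\in e}(1-2x_v)$, where $e$ ranges over the complete sets. The sets with a nonzero coefficient cover $U$, so their incidence vectors span a space of dimension at least $n/r$ over $\mathbb F_2$.

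Switching a set $Y$ multiplies the coefficient of $\chi_e$ by $(-1)^{|e\cap Y|}$ and preserves the positive constant term. Hence the switchings of $f$ include at least $2^{n/r}$ pairwise non-proportional facets. □

Let $\mathcal U$ be the family of inclusionwise maximal supports of facets of $G$. The set $\mathcal S_G$ is decomposable into the sets $\mathcal S_{G[U]}$, $U\in\mathcal U$. Moreover, in any decomposition, each $U\in\mathcal U$ lies inside one of the parts. We therefore call $\mathcal U$ the *finest decomposition* of $G$. It is optimal among all decompositions, including those that use sparse intersections.

**Theorem 5.** *For every fixed $k$, there is a polynomial-time algorithm that, given a closed hypergraph $G$, either correctly reports that $w(G)>k$ or returns the finest decomposition of $G$.*

*Proof.* Let $\ell=2^{\lceil Ck^{15}\rceil}$, with $C$ as in Theorem 3. Compute the atoms of $G$ by Theorem A, and run a depth-first search in each of them. If some search tree has at least $\ell$ levels, that atom has a path with $\ell$ nodes. Then $d(G)>Ck^{15}$, and Theorem 3 gives $w(G)>k$.

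Otherwise $d(G)<\ell$, since the number of levels of a depth-first search tree bounds the treedepth. By Theorem 2, $w(G)$ is then at most the constant $K=2^{\binom \ell2}$.

Call $U\subseteq V$ *prime* if $G[U]$ has a facet with support $U$. Every support of a facet of $G$ is prime, and by Lemma 1 every prime set lies in such a support. So $\mathcal U$ is the family of maximal prime sets. We list all sets with at most $K$ nodes, test each for primality by enumerating the facets of a polytope of bounded dimension, and return the maximal prime ones. □

The degree of the polynomial in Theorem 5 grows very quickly with $k$, so the algorithm is not meant to be practical. We conclude with two questions that remain open. The first is whether the exponent $15$ in Theorem 3 can be lowered to one, which would be best possible. The second is to characterize bounded decomposition width for hypergraphs that are not closed. For these, Theorem 2 gives a sufficient condition, and Example 2 shows that it is not necessary.
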